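\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gram}{\mathrm{Gram}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pin}{\mathcal{P}_{\mathrm{in}}}
\newcommand{\Pout}{\mathcal{P}_{\mathrm{out}}}
\newcommand{\Ltall}[1]{\mathcal{L}^{\mathrm{tall}}_{#1}}
\newcommand{\Lwide}[1]{\mathcal{L}^{\mathrm{wide}}_{#1}}
\newcommand{\Lsq}[1]{\mathcal{L}^{\mathrm{square}}_{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{statement}[theorem]{Statement}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

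\title{On the Limitation of Convex Interpolation for Linear Operators:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance estimation describes a class of linear operators by the Gram matrices of their inputs and outputs. The main theorem of Bousselmi, Deng, Lu, Glineur and Hendrickx says that a convex description of this kind can do no more than confine the eigenvalues, or the singular values, to a subset of $\R$. First, we give a short proof. The Gram matrices of one operator form a sum of cones indexed by its spectrum, and a convex set contains a sum of cones exactly when it contains each of them. Then, we show that the original statement needs a correction for nonsymmetric operators, because convex constraints can also force an operator to be tall, wide or square. Our proof gives the original conclusion for every class for which it is true, and the corrected conclusion for all the others.
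\end{abstract}

\section{Introduction}\label{sect:intro}

The Performance Estimation Problem (PEP) approach \cite{DT,THG} computes worst-case guarantees for optimization methods by optimizing over the scalar products of the vectors that a method generates. If the method applies a matrix $M$ and its transpose, these vectors include the columns of matrices $X,Y,U,V$ with
\begin{equation}\label{eq:data}
Y=MX,\qquad V=M^TU .
\end{equation}
One then needs to know which scalar products can occur as $M$ ranges over a given class. Semidefinite descriptions were found in \cite{BHG} for singular values in $[0,L]$, and for symmetric matrices with eigenvalues in $[\mu,L]$. These are instances of the classes
\[
\cL_S=\{M:\text{all singular values of $M$ lie in }S\},\qquad
\cS_S=\{M=M^T:\text{all eigenvalues of $M$ lie in }S\},
\]
where $S\subseteq\R$ and all sizes are allowed.

\paragraph{Gram representation and earlier work}
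Fix an integer $N\ge1$ and write $\Gram(A)=A^TA$.

\begin{definition}[Gram sets]\label{def:gram}
For $M\in\R^{m\times n}$, let
\[
\cP_M=\bigl\{\bigl(\Gram(X\ \ M^TU),\ \Gram(MX\ \ U)\bigr): X\in\R^{n\times N},\ U\in\R^{m\times N}\bigr\},
\]
and, if $M$ is symmetric, let
\[
\cG_M=\bigl\{\Gram(X\ \ MX\ \ U\ \ MU): X,U\in\R^{n\times N}\bigr\}.
\]
For a class $\cM$, let $\cP_\cM=\bigcup_{M\in\cM}\cP_M$ and, if its members are symmetric, $\cG_\cM=\bigcup_{M\in\cM}\cG_M$.
\end{definition}

Bousselmi, Deng, Lu, Glineur and Hendrickx \cite{BDLGH} asked which of these sets are convex. Their main result reads as follows; they write $\cG_{\Delta(S)}$ and $\cP_{\Delta(S)}$ for our $\cG_{\cS_S}$ and $\cP_{\cL_S}$.

\begin{statement}[Theorem 2.4 of \cite{BDLGH}]\label{st:source}
\leavevmode
\begin{itemize}
\item[(a)] If $\cM$ is a class of symmetric matrices and $\cG_\cM$ is convex, then $\cG_\cM=\cG_{\cS_S}$ for some $S\subseteq\R$.
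\item[(b)] If $\cM$ is a class of matrices and $\cP_\cM$ is convex, then $\cP_\cM=\cP_{\cL_S}$ for some $S\subseteq\R$.
\end{itemize}
\end{statement}

The only earlier argument we know is the one in \cite[Section 2.1 and Appendix A]{BDLGH}. It replaces $\cM$ by a set of multisets, shows that Gram sets grow under inclusion of multisets, and collects in $S$ all the values that occur. It then diagonalizes an operator with spectrum in $S$ and splits its data into rows. Each row is padded into data for a suitably chosen spectrum of the class, and the resulting Gram matrices are averaged.

\paragraph{Contributions and outline of the paper}
In Section~\ref{sect:limit}, we read $S$ off the convex set instead of the class: $S$ consists of the scalars that satisfy the convex constraints. One identity (Lemma~\ref{lem:sum}) then determines all the operators that satisfy them, and this proves the theorem (Theorem~\ref{th:main}). Multisets, the extension of spectra, the choice of a spectrum for each row and the padding all disappear. The only results used are the spectral theorem and the singular value decomposition.

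We keep from \cite{BDLGH} the diagonalization, the splitting into rows, and the writing of a sum as an average. Additivity of Gram matrices over diagonal blocks also appears in \cite[Theorems 2.3 and 4.1]{BDLGH}. Lemma~\ref{lem:sum} is a matrix-valued form of the classical computation of the joint numerical range of commuting Hermitian matrices, see for instance \cite[Lemma 2.2]{LSZ}.

Theorem~\ref{th:main} contains part (a) as stated. In part (b), it has three further outcomes, and Section~\ref{sect:sharp} shows that they cannot be avoided: Statement~\ref{st:source}(b) fails for the class of orthogonal matrices. For a nonempty class, it holds exactly in the case where Theorem~\ref{th:main} asserts it. Section~\ref{sect:sharp} is not needed for the proof of Theorem~\ref{th:main}.

\paragraph{Notations and conventions}
Matrices are real, with at least one row and one column. A scalar is viewed as a $1\times1$ matrix. As in \cite[Section 3]{BDLGH}, an $m\times n$ matrix has $\min(m,n)$ singular values. The classes $\Ltall S$, $\Lwide S$ and $\Lsq S$ consist of the members of $\cL_S$ with $m\ge n$, $m\le n$ and $m=n$. A \emph{cone} is a set, not necessarily convex, that contains $0$ and is stable under multiplication by nonnegative numbers. Sums of sets are Minkowski sums.

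\section{Limitation of convex Gram representations}\label{sect:limit}

We compute the Gram set of a single operator in Section~\ref{ssec:one} and deduce the theorem in Section~\ref{ssec:main}.

\subsection{Gram matrices associated with one linear operator}\label{ssec:one}

Let $x$ and $u$ range over the row vectors in $\R^{1\times N}$. For a scalar $s$, Definition~\ref{def:gram} gives
\[
\cG_s=\{\Gram(x\ \ sx\ \ u\ \ su)\},\qquad
\cP_s=\{(\Gram(x\ \ su),\ \Gram(sx\ \ u))\}.
\]
In particular, $\cP_0=\Pin+\Pout$, where
\[
\Pin=\{(\Gram(x\ \ 0),\ 0)\},\qquad \Pout=\{(0,\ \Gram(0\ \ u))\}.
\]
Rescaling $x$ and $u$ shows that all these sets are cones.

\begin{lemma}[Sum formula]\label{lem:sum}
If $M$ is symmetric with eigenvalues $s_1,\dots,s_n$, then
\begin{equation}\label{eq:sumG}
\cG_M=\cG_{s_1}+\dots+\cG_{s_n}.
\end{equation}
If $M\in\R^{m\times n}$ has singular values $s_1,\dots,s_d$, where $d=\min(m,n)$, then
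\begin{equation}\label{eq:sumP}
\cP_M=\cP_{s_1}+\dots+\cP_{s_d}
+\underbrace{\Pin+\dots+\Pin}_{n-d\text{ terms}}
+\underbrace{\Pout+\dots+\Pout}_{m-d\text{ terms}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $M=RDQ^T$ with $R,Q$ orthogonal and $D$ diagonal with entries $s_i$, taking $R=Q$ for \eqref{eq:sumG}. Multiplying $X,V$ by $Q^T$ and $Y,U$ by $R^T$ preserves the Gram matrices and turns \eqref{eq:data} into $Y=DX$, $V=D^TU$. Here the rows of $X$ and $U$ can be chosen freely. For $i\le\min(m,n)$, the $i$th rows of $Y$ and $V$ are $s_i$ times those of $X$ and $U$, and any further rows of $Y$ or $V$ are zero. Both formulas follow, since $\Gram(A)$ is the sum of $\Gram(a)$ over the rows $a$ of $A$.
\end{proof}

\subsection{Main result}\label{ssec:main}

\begin{theorem}\label{th:main}
\leavevmode
\begin{itemize}
\item[(a)] Let $\cM$ be a class of symmetric matrices such that $K=\cG_\cM$ is convex, and let $S=\{s\in\R:\cG_s\subseteq K\}$. Then $K=\cG_{\cS_S}$.
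\item[(b)] Let $\cM$ be a class of matrices such that $K=\cP_\cM$ is convex, and let $S=\{s\ge0:\cP_s\subseteq K\}$. If $0\in S$, then $K=\cP_{\cL_S}$. Otherwise $K=\cP_\cC$, where $\cC$ is one of $\Lwide S$, $\Ltall S$, $\Lsq S$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $K$ is convex, any cones $C_1,\dots,C_k$ satisfy
\begin{equation}\label{eq:cones}
C_1+\dots+C_k\subseteq K\quad\Longleftrightarrow\quad C_i\subseteq K\ \text{ for all } i .
\end{equation}
Indeed, each $C_i$ lies in the sum, and $c_1+\dots+c_k$ is the average of the points $kc_i\in C_i$.

Let $\cC$ be the class of all symmetric $M$ with $\cG_M\subseteq K$ in case (a), and of all $M$ with $\cP_M\subseteq K$ in case (b). As $\cC$ contains $\cM$, its Gram set is exactly $K$. It remains to identify $\cC$.

(a) By \eqref{eq:sumG} and \eqref{eq:cones}, $\cC=\cS_S$.

(b) By \eqref{eq:sumP} and \eqref{eq:cones}, $\cC$ is $\cL_S$, $\Lwide S$, $\Ltall S$ or $\Lsq S$, according as $K$ contains both $\Pin$ and $\Pout$, only $\Pin$, only $\Pout$, or neither. By \eqref{eq:cones} applied to $\cP_0=\Pin+\Pout$, the first case occurs exactly when $0\in S$.
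\end{proof}

\begin{remark}
The extended Gram matrices of \cite[Remark 2]{BDLGH} involve additional columns on which no relation is imposed. The same proof covers them: append free entries to the rows that define $\cG_s$, $\cP_s$, $\Pin$ and $\Pout$.
\end{remark}

\section{Sharpness of the limitation}\label{sect:sharp}

In this section, we compare Theorem~\ref{th:main} with Statement~\ref{st:source} and prove a converse. We first check that our set $S$ is the one used in \cite[Appendix A]{BDLGH}.

\begin{proposition}[Identification of $S$]\label{prop:S}
In Theorem~\ref{th:main}, $S$ is the set of all eigenvalues (case (a)) or all singular values (case (b)) of members of $\cM$.
\end{proposition}

\begin{proof}
These values lie in $S$ because $\cM\subseteq\cC$. Conversely, let $s\in S$. The element of $\cG_s$ (resp.\ $\cP_s$) given by $x=u=(1,0,\dots,0)$ lies in $K$, so it is also produced by some $M\in\cM$ and some inputs $X,U$. Their first columns satisfy
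\[
\|x_1\|=\|u_1\|=1,\qquad \|Mx_1-su_1\|=\|M^Tu_1-sx_1\|=0,
\]
because these norms are determined by the Gram matrices. In case (a), we have $\|x_1-u_1\|=0$ for the same reason, so $s$ is an eigenvalue of $M$. In case (b), $s^2$ is an eigenvalue of both $M^TM$ and $MM^T$, so $s$ is a singular value of $M$.
\end{proof}

\begin{example}[Statement~\ref{st:source}(b) can fail]\label{ex:orth}
Let $\cM=\Lsq{\{1\}}$ be the class of orthogonal matrices. Then \eqref{eq:data} means $(Y\ \ U)=M(X\ \ V)$, where $(X\ \ V)$ is arbitrary. Hence $\cP_\cM=\{(G,G):G\succeq0\}$, which is convex. However, every nonempty class $\cL_T$ contains a $1\times2$ matrix $(t\ \ 0)$. For this matrix, taking $x_1=(0,1)^T$ and all other inputs zero gives a pair $(G,0)$ with $G\ne0$. Thus $\cP_\cM\ne\cP_{\cL_T}$ for every $T\subseteq\R$.
\end{example}

The step of \cite{BDLGH} that fails here is Corollary 2.2, which replaces a class by its singular spectra. The matrices $(1)$ and $(1\ \ 0)$ have the same singular values but different Gram sets. The next proposition shows that Theorem~\ref{th:main} covers every case in which the original statement is true; the empty class is trivial, with $S=\emptyset$.

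\begin{proposition}[Range of validity of Statement~\ref{st:source}(b)]\label{prop:range}
Let $\cM$ be nonempty with $K=\cP_\cM$ convex, and let $S$ be as in Theorem~\ref{th:main}(b). Then $K=\cP_{\cL_T}$ for some $T\subseteq\R$ if, and only if, $0\in S$.
\end{proposition}

\begin{proof}
\textit{(Necessity)} As $K$ is nonempty, $\cL_T$ contains some matrix $(t\ \ 0)$ and its transpose. By \eqref{eq:sumP}, $K$ contains $\Pin$ and $\Pout$. By \eqref{eq:cones}, it contains $\cP_0$.

\noindent\textit{(Sufficiency)} Take $T=S$ and apply Theorem~\ref{th:main}(b).
\end{proof}

Taking $\cM=\cL_S$ in the last two propositions shows that $\cP_{\cL_S}$ is not convex when $\emptyset\ne S\subseteq(0,\infty)$. The converse given in \cite[Theorem 2.3]{BDLGH} therefore needs the same correction. Once this is made, its block-diagonal proof applies and shows that all the outcomes of Theorem~\ref{th:main} occur.

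\begin{proposition}[Converse]\label{prop:converse}
For every $S\subseteq\R$, the set $\cG_{\cS_S}$ is convex, and so is $\cP_\cC$ for $\cC=\Ltall S$, $\Lwide S$ and $\Lsq S$. If $0\in S$, then $\cP_{\cL_S}$ is convex too.
\end{proposition}

\begin{proof}
These sets are stable under nonnegative scaling. Stacking data for $A$ on top of data for $B$ gives data for $M=\mathrm{diag}(A,B)$ and adds the Gram matrices. It therefore suffices that each class be stable under $(A,B)\mapsto M$. This is clear for $\cS_S$. The squared singular values of a tall matrix $M$ are the eigenvalues of $M^TM$, which settles $\Ltall S$, then $\Lwide S$ by transposition, and $\Lsq S$ by intersection. For arbitrary shapes, every singular value of $M$ is zero or a singular value of $A$ or $B$, which settles $\cL_S$ when $0\in S$.
\end{proof}

\begin{remark}
Counting the zero singular values of nonsquare matrices differently would not restore Statement~\ref{st:source}(b). The Gram sets of $\Lsq{\{1\}}$ and $\Lwide{\{1\}}$ are convex, and they differ by Example~\ref{ex:orth}. Under any convention, $\cL_T$ contains the scalars $t\in T\cap[0,\infty)$. By Proposition~\ref{prop:S}, either set can equal $\cP_{\cL_T}$ only if $T\cap[0,\infty)=\{1\}$. So at most one of the two has this form.
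\end{remark}

\section{Conclusion}

The limitation of convex Gram representations follows from the sum formula for a single operator and the equivalence \eqref{eq:cones}. For symmetric operators, convex constraints can prescribe only the set in which the eigenvalues lie, as stated in \cite{BDLGH}. For general operators, they can prescribe the set in which the singular values lie and, when this set excludes zero, whether the operator is tall, wide or square. Theorem~\ref{th:main} and Proposition~\ref{prop:converse} together give the complete list of convex Gram sets.

\end{document}
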